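# The Price of Flatness Incompatibility: Telling Flat Minima from Sharp Ones in Federated Learning Takes Θ(log d) Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware federated learning (FL) seeks minima that are flat for the global loss, although each device sees only its own loss. With $N$ devices, the local sharpness values determine the global sharpness of a common minimizer up to a factor $N$. We prove that no protocol achieves any fixed smaller factor in $o(\log d)$ rounds, where $d$ is the model dimension. This holds with unlimited local computation, an unlimited downlink, and uploads of $d^{4/3-\gamma}$ bits per round, for any fixed $\gamma>0$. Estimating the global sharpness within a factor $1+\varepsilon$ takes $\Theta(\log d/\sqrt\varepsilon)$ rounds. With too few rounds, choosing the flat one among finitely many known global minima is no more reliable than guessing. The same theorem gives a tight pass lower bound for estimating the spectral norm in a stream with superlinear memory. Since the output can be a single bit, showing that the sharp direction is hard to find does not suffice. Our main tool, transport pinning, turns a bound on the information about that direction into indistinguishability of entire transcripts.

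## 1 Introduction

In federated learning (FL), devices fit one model by exchanging messages with a parameter server (PS) while their data stay local [1]. Rounds of communication are the scarce resource. FL algorithms therefore perform extensive local computation between rounds and upload only a few model-sized vectors.

Generalization adds a second goal, which is to select a flat minimum among those that fit the data. Sharpness-aware minimization (SAM) pursues it by minimizing the worst loss in a ball around the model [2], and FedSAM applies this rule on each device [3, 4].

However, local flatness does not determine global flatness. Xiao et al. [5] call the mismatch *flatness incompatibility*. They measure it by the dispersion of the local flatness values, and mitigate it with a shared direction that is refined over rounds at no extra uplink cost. Their work raises a basic question. How much interaction is needed before a federation knows more about its global flatness than the local values already say? A well-designed local summary might conceivably reveal this one number in a few rounds.

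We show that no such summary exists for uploads well beyond the model size. The difficulty is that the task has a very short answer. The usual approach plants a hidden sharp direction $v$ and bounds what the transcript reveals about it. This yields a lower bound for testing only if the test stays hard when $v$ is handed to the tester. Here a tester who knows $v$ succeeds from a few uploaded vectors, so that approach stops at the message size that FL already uses.

This paper develops a technique that passes this barrier. Our contributions are as follows.

- We construct a flat and a sharp family of instances that give each device exactly the same input distribution. We prove that their transcripts are close in total variation under every protocol with few rounds (**Theorem 1**).
- We determine the round complexity of measuring global sharpness. Every factor $1<\kappa<N$ requires $\Theta(\log d)$ rounds, and for $\kappa\le0.9N$ the complexity is $\Theta(\log d/\operatorname{arccosh}\kappa)$ (**Corollary 1**).
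- We show that $\Omega(\log d)$ rounds are needed to approximate the global SAM objective within any fixed factor below $N$. This holds even when all global minima are known in advance (**Theorem 2**).
- We deduce a tight multi-pass streaming lower bound for the spectral norm (**Corollary 2**).

### 1.1 Related Work

FedSMOO, FedLESAM, FedNSAM and FedVSSAM steer local perturbations toward the global landscape [6, 7, 8, 5]. Their convergence theorems bound gradient norms and do not give the communication cost of flatness. At a minimizer, the small-radius SAM objective measures the top Hessian eigenvalue [9].

Lower bounds for this eigenvalue and its eigenvector are known under restricted access. Simchowitz, El Alaoui and Recht [10, 11] treat matrix–vector queries, and prove an $\Omega(\log d/\sqrt{\mathrm{gap}})$ bound for the eigenvector. Li and Woodruff [12] treat non-adaptive linear sketches of the operator norm. The closest work is that of Kacham and Woodruff [13]. They show that recovering a spike from $d^{2-\gamma}$ linear measurements per round takes $\Omega(\log d/\log\log d)$ rounds. These models exclude messages such as a local eigenvector or the result of exact local training.

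For arbitrary messages, Arjevani and Shamir [14] prove a one-round bound for convex optimization and ask for assumption-free bounds with several rounds. Dagan, Kur and Shamir [15] prove quadratic bounds for ill-conditioned search problems. To our knowledge, no superlinear multi-round bound was known for estimating the top eigenvalue to constant accuracy. Appendix A credits the sources of our techniques.

## 2 System Model and Preliminaries

### 2.1 SAM-based Federated Learning

Device $i\in\{1,\dots,N\}$ holds a loss $F_i:\mathbb R^d\to\mathbb R$. The global loss and the global SAM objective are
$$F=\frac1N\sum_iF_i,\qquad f_\rho(\theta)=\max_{\|\epsilon\|\le\rho}F(\theta+\epsilon).$$
At a common minimizer $\theta$, let $H_i=\nabla^2F_i(\theta)\succeq0$ and $H=\frac1N\sum_iH_i$. The *global sharpness* is the operator norm $\lambda=\|H\|$, and $f_\rho(\theta)-F(\theta)=\frac12\rho^2\lambda+o(\rho^2)$. Since $0\preceq H_i\preceq NH$,
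$$\lambda\le\frac1N\sum_i\|H_i\|\le N\lambda. \tag{1}$$
Thus one scalar per device determines $\lambda$ within a factor $N$.

In each of $T$ rounds, the PS broadcasts and the devices then upload simultaneously. We make two assumptions.

**Assumption 1. (Bounded uplink)** In round $t$, device $i$ uploads a string $M_i^t$ of $B\ge d$ bits.

**Assumption 2. (Unrestricted computation)** The string $M_i^t$ is any measurable function of the whole loss $F_i$, the transcript $\Pi^{t-1}$ of all earlier uploads, and a shared random seed. The output is any measurable function of $\Pi^T$ and the seed.

This covers any number of local steps, control variates, second-order local solvers and partial participation.

For the estimation problem, the inputs are $F_i(\theta)=\frac12\theta^\top H_i\theta$ with $H_i\succeq0$, normalized by $\max_i\|H_i\|=1$. Let $T^*(\kappa)$ be the least number of rounds in which some protocol outputs $\hat\lambda\in[\lambda,\kappa\lambda]$ with probability at least $2/3$ on every input.

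### 2.2 Flatness Incompatibility Hidden from Every Device

Fix $N\ge2$ and $\alpha,\tau\in(0,1)$, and let $k=\lceil\alpha d\rceil$. Throughout, $d$ is large and $\lesssim$ hides constants that depend only on $N,\alpha,\tau$. Mutual information is written $\mathsf I$, and logarithms are natural.

Let $\mu$ be the uniform law on rank-$k$ orthogonal projections of $\mathbb R^d$, and let $\sigma$ be the uniform law on the unit sphere. For $\Sigma\in\mathcal K=\{\Sigma:\tau I\preceq\Sigma\preceq2I\}$, let $K_\Sigma$ be the law of $x/\|x\|$, where
$$x=rw+\sqrt\tau z,\qquad r=1+d^{-1/4}\zeta, \tag{2}$$
and $w\sim\mathcal N(0,\Sigma)$, $z\sim\mathcal N(0,I)$, $\zeta\sim\mathcal N(0,1)$ are independent. The law $K_\Sigma$ has a positive continuous density $L_\Sigma$ with respect to $\sigma$. By rotation invariance, $\int L_{A+\tau I}(v)\,\mu(dA)=1$ for every $v$.

**Definition 1 (Flat and sharp instances).** Under $\mathbb P_{\rm f}$, the matrices $H_1,\dots,H_N$ are independent with law $\mu$. Under $\mathbb P_{\rm s}$, a hidden direction $v\sim\sigma$ is drawn first. Given $v$, the $H_i$ are independent with law $L_{H_i+\tau I}(v)\,\mu(dH_i)$.

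Under both laws, each $H_i$ has law $\mu$. Every device also has the same local flatness $\max_{\|\epsilon\|\le\rho}F_i(\epsilon)=\rho^2/2$. The dispersion measure of [5], computed from these exact local values, is therefore zero in both cases. The global landscapes nevertheless differ.

**Lemma 1.** *The following hold with probability tending to one as $d\to\infty$.*

1. *Under $\mathbb P_{\rm s}$, $\lambda\ge1-2\tau/\alpha$.*
2. *Under $\mathbb P_{\rm f}$, $\lambda\le\frac1N\big(\frac{1+\sqrt{N\alpha}}{1-\sqrt\alpha}\big)^2+o(1)$.*
3. *Under $\mathbb P_{\rm f}$ with $N=2$ and $\alpha=(1-\delta)/2$, where $0<\delta<1$, $\lambda\le1-\delta^2/24$.*

The proof is in Appendix B. For $\tau\ll\alpha\ll1/N$, the two instances approach the two ends of (1).

## 3 Transport Pinning of Federated Protocols

We fix the seed, so that the protocol is deterministic. For the analysis, we let every device publish an additional real-valued message, called a *pin*. Unless stated otherwise, expectations and information are taken under $\mathbb P_{\rm s}$.

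> **Algorithm 1: The pinned protocol**
>
> For $t=1,\dots,T$, each device $i$ does the following in parallel, using fresh private randomness.
>
> 1. Compute $M_i^t$ as in the original protocol, and set $C_i^t=(\Pi^{t-1},M_i^t)$.
> 2. Couple the $\mathbb P_{\rm s}$-law of $H_i$ given $C_i^t$ with $\mu$, minimizing the mean squared Frobenius distance. Draw the partner $A_i^t$ of $H_i$ from this coupling.
> 3. Set $Y_i^t=\sqrt d\,(H_i-A_i^t)+G_i^t$, where $G_i^t$ is standard Gaussian in the Euclidean space of symmetric matrices.
> 4. Publish $W_i^t=(M_i^t,Y_i^t)$.

Let $Z^t$ be everything published up to round $t$, and let $W^t_{-j}=(W_i^t)_{i\ne j}$. No device ever reads a pin. The same rules are used under $\mathbb P_{\rm f}$. Set
$$g=\max\Big\{1,\ \frac{(N-1)(1-\alpha)}{\alpha}\Big\},\qquad J=\frac{T^3g^TB}{d}.$$

### 3.1 Design of the Pins

**Information About the Hidden Direction.** A short transcript leaves $H_i$ close to a uniformly random projection, so the displacement $H_i-A_i^t$ is small. The pins therefore carry little more information than the original messages. Moreover, information about $v$ grows by at most a factor $g$ per round, plus an additive term.

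**Lemma 2.** *The pinned protocol satisfies $\mathsf I(v;Z^T)\lesssim J$.*

This bound is at least of constant order and typically polynomial in $d$. By itself it does not exclude a successful test.

**Decoupling a Device from the Others.** After speaking, a device may keep a secret that is strongly correlated with $v$. For example, it may upload a vector without saying whether the vector lies in the range or the kernel of its Hessian. Later messages of other devices could then be correlated with that secret.

The pin removes such secrets. We show that functions of $v$ built from the other devices' messages have nearly the same average under $K_{H_j+\tau I}$ as under a publicly known law. The next messages of those devices can therefore be simulated without $H_j$.

**Lemma 3.** *Suppose $J^3\le d$. For every device $j$ and every $0\le t<T$, there is a probability kernel $q_j^t(\cdot\mid Z^t)$ such that*
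$$\mathbb E\,\mathrm{TV}\Big(\mathbb P_{\rm s}\big(W_{-j}^{t+1}\in\cdot\mid H_j,Z^t\big),\ q_j^t(\cdot\mid Z^t)\Big)\lesssim\Big(\frac{J^3}{d}\Big)^{1/5}.$$

**Lemmas 2** and **3** are proved in Appendices C and D. **Lemma 3** is the main technical step of the paper.

## 4 Round Complexity of Global Flatness

### 4.1 Indistinguishability Theorem

**Theorem 1.** *Under **Assumptions 1–2**, the laws of the seed and the transcript $\Pi^T$ under $\mathbb P_{\rm s}$ and under $\mathbb P_{\rm f}$ satisfy*
$$\mathrm{TV}\lesssim T^4\Big(\frac{g^{3T}B^3}{d^4}\Big)^{1/5}.$$
*In particular, let $g>1$ and $B\le d^{4/3-\gamma}$ for a fixed $\gamma>0$. Then this distance tends to zero whenever*
$$T\le\frac{\gamma\log d}{2\log g}. \tag{3}$$

The proof is in Appendix E. Combining **Theorem 1** with **Lemma 1** gives the round complexity.

**Corollary 1.** *Fix $N\ge2$, $1<\kappa<N$ and $0<\gamma<1/3$, and let $d\log^2d\le B\le d^{4/3-\gamma}$. Then $T^*(\kappa)=\Theta(\log d)$. If $\kappa\le0.9N$, then for all large $d$,*
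$$c\,\gamma\,\frac{\log d}{\operatorname{arccosh}\kappa}\le T^*(\kappa)\le C\,\frac{\log d}{\operatorname{arccosh}\kappa},$$
*where $c,C>0$ are absolute constants. The upper bound uses one uploaded vector per device per round.*

The proof is in Appendix F. The complexity is of order $\log d/\sqrt\varepsilon$ for $\kappa=1+\varepsilon$, and of order $\log d/\log\kappa$ for large $\kappa$. Hence the factor $N$ in (1) is exactly the limit of what a bounded number of rounds can achieve. Unlimited local computation and polynomially many extra uplink vectors, within the stated budget, save only a constant factor in rounds.

### 4.2 Discussion

Because **Theorem 1** concerns a one-bit decision, it applies directly to the choice between minima.

**Theorem 2.** *Fix $N\ge2$, $1<\kappa<N$, $m\ge2$ and $0<\gamma<1/3$. There are $c>0$ and, for each large $d$, a distribution over nonnegative smooth losses $(F_1,\dots,F_N)$ with the following properties.*

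1. *The gradients and Hessians of all $F_i$ are bounded in norm by an absolute constant.*
2. *All $F_i$ have the same $m$ global minimizers, which are known in advance. The Hessian spectrum is the same for every device at every minimizer.*
3. *For every $\rho\in(0,1]$, every protocol with $B\le d^{4/3-\gamma}$ and $T\le c\log d$ outputs a model $\hat\theta$ with*
$$\Pr\Big(f_\rho(\hat\theta)\le\kappa\min_\theta f_\rho(\theta)\Big)\le\frac1m+o(1).$$

On these instances, minimizing the loss needs no communication, so the whole cost is due to flatness. The factor $N$ is again the natural limit. For nonnegative losses, the FedSAM objective $\frac1N\sum_i\max_{\|\epsilon\|\le\rho}F_i(\theta+\epsilon)$ lies between $f_\rho$ and $Nf_\rho$. Its minimizers are thus $N$-approximate for $f_\rho$. **Theorem 2** shows that no method of mitigating flatness incompatibility improves this worst-case ratio in $o(\log d)$ rounds.

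The result also has a consequence outside FL.

**Corollary 2.** *Fix $\kappa>1$ and $0<\gamma<1/3$. Consider a randomized streaming algorithm with $d^{4/3-\gamma}$ bits of memory that reads the rows of an $O(d)\times d$ matrix $X$ with $O(\log d)$-bit entries. To estimate $\|X\|^2$ within a factor $\kappa$ with probability $2/3$, it needs $\Omega(\log d)$ passes. For $\kappa=1+\varepsilon\le1.01$, it needs $\Omega(\gamma\log d/\sqrt\varepsilon)$ passes, with an absolute implied constant.*

This matches the iteration count of the randomized Lanczos method [16]. Both results are proved in Appendix G.

## 5 Conclusion

We determined the number of rounds that a federation needs to measure its global sharpness, and showed that selecting a flat minimum also needs logarithmically many rounds. The bounds place no structural restriction on the algorithm.

The results are worst-case and hold for fixed $N$ and $\kappa$ as $d\to\infty$. They do not reach all subquadratic message sizes. One round with $O(d^2\log d)$ bits suffices for estimation, and the range between $d^{4/3}$ and $d^2$ bits remains open.

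## Appendix A. Additional Related Work and Cited Results

**Origins of the techniques.** Tracking the geometric growth of information about a planted direction follows [10, 11]. Radon transforms were used for communication lower bounds in [17, 15]; see also [18]. Our condition $J\ll d^{1/3}$ has the same exponent as the sampling theorem of [17]. That theorem concerns an unconditioned random subspace, whereas ours is conditioned on more than $d$ bits.

Hadar et al. [19] control testing error through what messages reveal about the other party's input. Revealing extra information to restore regularity appears in stochastic localization [20] and in lifting theorems [21]. Our pin differs in observing the optimal-transport displacement of the input. The selection-bias bound (T3) below is used as in [22], and the passage from a norm inequality to an entropy inequality follows [23].

**Cited results.** Call $\xi$ *$u$-sub-Gaussian* if $\mathbb Ee^{s\xi}\le e^{s^2u^2/2}$ for all real $s$.

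**(T1) Busemann–Straus–Grinberg inequality.** Let $\sigma_A$ be the uniform law on the unit sphere of the range of $A$. For measurable $u\ge0$,
$$\int\Big(\int u\,d\sigma_A\Big)^d\mu(dA)\le\Big(\int u^{d/k}\,d\sigma\Big)^k.$$
For bounded $u$, this is [24, Theorem 1.2] applied to the indicator of the star-shaped set with radial function $u^{1/k}$. Monotone convergence gives the general case.

**(T2) Concentration and transport** [25, Chapter 5], [26]. On $SO(n)$, $n\ge3$, with the Frobenius metric and Haar measure, centered 1-Lipschitz functions are $O(n^{-1/2})$-sub-Gaussian. Every law $\nu$ can be coupled with Haar measure at mean squared distance $O(\mathrm{KL}(\nu\|\mathrm{Haar})/n)$. Both statements pass to $\mu$, because $R\mapsto RAR^\top$ is 2-Lipschitz when $\|A\|\le1$.

**(T3) Change of measure.** The Donsker–Varadhan inequality states that $\mathbb E_\nu\xi\le\mathrm{KL}(\nu\|\nu_0)+\log\mathbb E_{\nu_0}e^\xi$. Applied to $\xi^2/(4u^2)$, it shows that a variable that is $u$-sub-Gaussian under $\nu_0$ satisfies $\mathbb E_\nu|\xi|\le2u\sqrt{1+\mathrm{KL}(\nu\|\nu_0)}$.

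**(T4) Gaussian estimates** [27]. For $z\sim\mathcal N(0,I)$, symmetric $\Theta$ and $p\ge1$,
$$\|z^\top\Theta z-\operatorname{tr}\Theta\|_{L^p}=O\big(\sqrt p\,\|\Theta\|_F+p\|\Theta\|\big).$$
Let $n=O(d)$. With probability tending to one, a $d\times n$ standard Gaussian matrix has $s_{\max}\le\sqrt d+\sqrt n+o(\sqrt d)$. If $n\le d$, it also has $s_{\min}\ge\sqrt d-\sqrt n-o(\sqrt d)$.

## Appendix B. Proof of Lemma 1

Under $\mathbb P_{\rm s}$, the law of $v$ given $H_i$ is $K_{H_i+\tau I}$. In (2) we have, in probability, $\|x\|^2/d\to\alpha+2\tau$ and $\|(I-H_i)x\|^2/d\to2\tau(1-\alpha)$. Hence $v^\top H_iv\ge1-2\tau/\alpha$ for all $i$ with probability tending to one. This proves part 1.

Under $\mathbb P_{\rm f}$, let $H_i$ project onto the columns of independent $d\times k$ Gaussian matrices $X_i$, and put $X=[X_1,\dots,X_N]$. Then $H_i\preceq X_iX_i^\top/s_{\min}(X_i)^2$, so
$$N\lambda\le\frac{s_{\max}(X)^2}{\min_is_{\min}(X_i)^2}.$$
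Part 2 follows from (T4).

For $N=2$ we have $2\lambda=1+\max\langle x_1,x_2\rangle$, where $x_i=X_ia_i$ ranges over unit vectors. For such vectors,
$$1-\langle x_1,x_2\rangle=\tfrac12\|X_1a_1-X_2a_2\|^2\ge\frac{s_{\min}(X)^2}{\max_is_{\max}(X_i)^2}\ge\frac{(1-\sqrt{1-\delta})^2}{(1+\sqrt\alpha)^2}-o(1).$$
The last fraction exceeds $\delta^2/12$, which proves part 3. ∎

## Appendix C. Proof of Lemma 2

**Product structure.** Let $\pi_i^s$ be the kernel that generates $W_i^s$. The joint law of $(v,H_1,\dots,H_N,Z^t)$ is
$$\sigma(dv)\prod_i\Big[L_{H_i+\tau I}(v)\,\mu(dH_i)\prod_{s\le t}\pi_i^s(dW_i^s\mid H_i,\Pi^{s-1})\Big]. \tag{4}$$
In particular, given $(v,Z^{s-1})$, the pairs $(H_i,W_i^s)$ are independent across $i$.

**Cost of the pins.** The marginal law of $H_i$ is $\mu$, so (T2) gives
$$\mathbb E\|H_i-A_i^t\|_F^2\lesssim\frac{\mathsf I(H_i;C_i^t)}d\lesssim\frac{TB}d. \tag{5}$$
A signal $U$ observed in independent standard Gaussian noise conveys at most $\frac12\mathbb E\|U\|^2$ nats. Applying this to one pin and then to all $NT$ pins gives
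$$\mathsf I(H_i;C_i^t,Y_i^t)\lesssim TB,\qquad\mathsf I(H_1,\dots,H_N;Z^T)\lesssim T^2B. \tag{6}$$
All information quantities in the rest of this proof are therefore finite.

**An entropy inequality.** In (2), write $w=H_i\xi+\sqrt\tau\xi'$ with independent standard Gaussian vectors $\xi,\xi'$. The direction of $H_i\xi$ has law $\sigma_{H_i}$. The vector $v$ is obtained from this direction by a rotation-equivariant kernel that does not depend on $H_i$, and such a kernel contracts every $L^q(\sigma)$. Hölder's inequality and (T1) give, for $\phi,u\ge0$,
$$\mathbb E[\phi(H_i)u(v)]\le\|\phi\|_{L^{d/(d-1)}(\mu)}\,\|u\|_{L^{d/k}(\sigma)}.$$

Let $Z$ be any part of $Z^T$. Let $\phi_Z$ and $u_Z$ be the conditional densities of $H_i$ and $v$ given $Z$. For each fixed value of $Z$, the right side above equals one when $\phi=\phi_Z^{1-1/d}$ and $u=u_Z^{k/d}$. Apply Donsker–Varadhan to $\log(\phi u)$ and average over $Z$:
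$$\mathsf I(H_i,v;Z)\ge\Big(1-\frac1d\Big)\mathsf I(H_i;Z)+\frac kd\,\mathsf I(v;Z).$$
Equivalently,
$$k\,\mathsf I(v;Z)\le d\,\mathsf I(v;Z\mid H_i)+\mathsf I(H_i;Z). \tag{7}$$

**Recursion.** Put $a_i^t=\sum_{s\le t}\mathsf I(v;W_i^s\mid Z^{s-1})$ and $b_i^t=\mathsf I(v;Z^t\mid H_i)$. Given $H_i$ and the past, device $i$'s own messages carry no information about $v$. Thus
$$b_i^t=\mathsf I(v;Z^t,W_i^{t+1}\mid H_i)=\sum_{s\le t}\mathsf I(v;W_{-i}^s\mid Z^{s-1},W_i^s,H_i).$$
If two variables are independent given $v$, conditioning on one of them cannot increase the information that the other carries about $v$. By (4),
$$\mathsf I(v;W_{-i}^s\mid Z^{s-1},W_i^s,H_i)\le\mathsf I(v;W_{-i}^s\mid Z^{s-1},W_i^s)\le\sum_{j\ne i}\mathsf I(v;W_j^s\mid Z^{s-1}).$$
Summing over $s$ and using the chain rule gives
$$\mathsf I(v;Z^t,W_i^{t+1})\ge a_i^{t+1}+b_i^t,\qquad b_i^t\le\sum_{j\ne i}a_j^t,\qquad\mathsf I(v;Z^T)\le\sum_ia_i^T.$$
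Now use (7) with $Z=(Z^t,W_i^{t+1})$, together with (6):
$$k\,a_i^{t+1}\le(d-k)\sum_{j\ne i}a_j^t+O(T^2B).$$
Since $(N-1)(d-k)/k\le g$, we get $\sum_ia_i^{t+1}\le g\sum_ia_i^t+O(T^2B/d)$. Iterating from $a_i^0=0$ proves the lemma. ∎

## Appendix D. Proof of Lemma 3

Set $p=(J^2d)^{1/5}$ and $\eta=(J^3/d)^{1/5}$. Then
$$1\le J\le p\le d^{1/3},\qquad\frac Jp=\frac{p^{3/2}}{\sqrt d}=\eta.$$

### D.1 Smoothing Estimates

Let $h$ be a measurable function on the sphere with values in $[e^{-p},2e^p]$, extended by $h(x)=h(x/\|x\|)$. With $r,z$ as in (2), define
$$\tilde h(w)=\mathbb E_{r,z}\,h(rw+\sqrt\tau z),\qquad\Gamma_h=\frac{\nabla^2\tilde h}{\tilde h},\qquad\Phi_h(\Sigma)=\int h\,dK_\Sigma=\mathbb E_{w\sim\mathcal N(0,\Sigma)}\tilde h(w).$$
Let $\nu_{h,\Sigma}$ have density $\tilde h/\Phi_h(\Sigma)$ with respect to $\mathcal N(0,\Sigma)$, and write $\hat w=w/\|w\|$. We claim that for all $\Sigma,S\in\mathcal K$,
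$$\sup_w\|\Gamma_h(w)\|_F\lesssim p, \tag{8}$$
$$\mathbb E_{w\sim\nu_{h,\Sigma}}\big|\hat w^\top\Gamma_h(w)\hat w\big|\lesssim p/\sqrt d, \tag{9}$$
$$\mathrm{KL}\big(\nu_{h,\Sigma}\,\|\,\mathcal N(0,S)\big)\lesssim p+\|\Sigma-S\|_F^2. \tag{10}$$

We use one observation repeatedly. If $d\nu/d\nu_0\le2e^{2p}$, then
$$\mathbb E_\nu|\xi|\le\big(2e^{2p}\,\mathbb E_{\nu_0}|\xi|^p\big)^{1/p}\le2e^2\|\xi\|_{L^p(\nu_0)}. \tag{11}$$
This applies to $\nu_{h,\Sigma}$. For fixed $w$, it also applies to the law of $(\zeta,z)$ tilted by $h(rw+\sqrt\tau z)/\tilde h(w)$.

*Proof of (8).* Differentiating the Gaussian density gives
$$\langle\Theta,\nabla^2\tilde h(w)\rangle=\tau^{-1}\,\mathbb E\big[h(rw+\sqrt\tau z)\,r^2(z^\top\Theta z-\operatorname{tr}\Theta)\big].$$
Since $p\le\sqrt d$, we have $\|r^2\|_{L^{2p}}\lesssim1$. Now apply (11) and (T4) for each symmetric $\Theta$ with $\|\Theta\|_F=1$.

*Proof of (9).* Let $u(\zeta)=\mathbb E_z\,h(rw+\sqrt\tau z)$. Two integrations by parts in $\zeta$ give
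$$w^\top\nabla^2\tilde h(w)w=\sqrt d\,\mathbb E[r^2u''(\zeta)]=\sqrt d\,\mathbb E\Big[u(\zeta)\Big(r^2(\zeta^2-1)-4d^{-1/4}r\zeta+2d^{-1/2}\Big)\Big].$$
The polynomial in $\zeta$ has $L^p$ norm $O(p)$. By (11), $|w^\top\Gamma_h(w)w|\lesssim p\sqrt d$ for every $w$. Also by (11),
$$\mathbb E_{\nu_{h,\Sigma}}\|w\|^{-2}\lesssim\|1/\chi_d^2\|_{L^p}\le\frac1{d-2\lceil p\rceil}.$$
These two bounds give (9).

*Proof of (10).* We have $\mathrm{KL}(\nu_{h,\Sigma}\|\mathcal N(0,\Sigma))\le2p+\log2$. It remains to bound the $\nu_{h,\Sigma}$-mean of the log-density of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,S)$. Writing $w=\Sigma^{1/2}z'$, that log-density equals
$$\mathrm{KL}\big(\mathcal N(0,\Sigma)\|\mathcal N(0,S)\big)+\tfrac12\big(z'^\top\Theta z'-\operatorname{tr}\Theta\big),\qquad\Theta=\Sigma^{1/2}S^{-1}\Sigma^{1/2}-I.$$
On $\mathcal K$, the first term is $\lesssim\|\Sigma-S\|_F^2$, while $\|\Theta\|_F\lesssim\|\Sigma-S\|_F$ and $\|\Theta\|\lesssim1$. By (11) and (T4), the second term has mean $\lesssim\sqrt p\,\|\Sigma-S\|_F+p$. This proves (10).

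### D.2 Replacing a Private Hessian by a Public Matrix

Fix $j$ and $t$. Abbreviate $C_j^t,A_j^t,G_j^t,Y_j^t$ to $C,A,G,Y$. For $t=0$, let $C$ be empty, $A=H_j$, and $Y=G$ be independent noise. Define
$$\hat H=\mathbb E[H_j\mid C,Y],\qquad\Omega=(W_{-j}^1,\dots,W_{-j}^{t+1}).$$
The matrix $\hat H$ is a function of $Z^t$, and $0\preceq\hat H\preceq I$.

**Claim.** *If $h$ is as in D.1 and is determined by $(C,\Omega)$, then*
$$\mathbb E\big|\log\Phi_h(H_j+\tau I)-\log\Phi_h(\hat H+\tau I)\big|\lesssim\eta. \tag{12}$$

**Step 1: a second coupling.** Optimally couple the law of $H_j$ given $(C,Y)$ with $\mu$, and draw the partner $A'$ of $H_j$ using fresh randomness. Then $A'\sim\mu$ is independent of $(C,Y)$, and $\hat H-\frac kdI=\mathbb E[H_j-A'\mid C,Y]$. By (5), (6), (T2) and Jensen's inequality,
$$\mathbb E\|H_j-A\|_F^2+\mathbb E\|H_j-A'\|_F^2+\mathbb E\big\|\hat H-\tfrac kdI\big\|_F^2\lesssim J. \tag{13}$$

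Let $\Xi=(H_j,A,G,A')$. Given $v$, the devices' inputs and private coins are independent, and fixing $C$ imposes a separate condition on each input. Once $C$ is fixed, $\Xi$ depends only on device $j$. Also, $\Omega$ then depends only on the other devices, because $\Pi^t=(C,M_{-j}^t)$ and no pin is read. Hence $\Xi$ and $\Omega$ are independent given $(C,v)$. **Lemma 2** gives
$$\mathsf I(\Omega;\Xi\mid C)\le\mathsf I(\Omega;v\mid C)\lesssim J. \tag{14}$$

**Step 2: the residual.** Put $V=A-\frac kdI-G/\sqrt d$ and $\hat V=\mathbb E[V\mid C,Y]$. By the definition of the pin, $H_j=V+Y/\sqrt d+\frac kdI$. Therefore
$$H_j-\hat H=\Big(A-\frac kdI\Big)-\frac G{\sqrt d}-\hat V. \tag{15}$$
Given $C$, the matrix $A$ has law $\mu$ and $G$ is independent of it. By (T2), for every fixed symmetric $\Theta$, the variable $\langle\Theta,V\rangle$ is $O(\|\Theta\|_F/\sqrt d)$-sub-Gaussian given $C$. By Jensen's inequality, so is $\langle\Theta,\hat V\rangle$.

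**Step 3: interpolation.** For $s\in[0,1]$, let $\Sigma_s=sH_j+(1-s)\hat H+\tau I\in\mathcal K$. The function $\tilde h$ has bounded continuous second derivatives, so Gaussian interpolation gives
$$\frac d{ds}\log\Phi_h(\Sigma_s)=\frac12\,\mathbb E_{w\sim\nu_{h,\Sigma_s}}\big\langle\Gamma_h(w),H_j-\hat H\big\rangle.$$
Fix $s$, and draw $w\sim\nu_{h,\Sigma_s}$ given $(C,\Omega,\Xi)$. Call the resulting law of $(C,\Omega,\Xi,w)$ the *actual law*. The matrix $\Gamma=\Gamma_h(w)$ is a function of $(C,\Omega,w)$. It suffices to show that its inner product with each of the three terms in (15) has expected absolute value $\lesssim\eta$, uniformly in $s$.

**Step 4: two reference laws.** For a projection $P$, put $S(P)=sP+(1-s)\frac kdI+\tau I\in\mathcal K$. Define a law $\mathbb Q$ as follows. Draw $C$. Then draw $\Omega$ and $\Xi$ independently from their conditional laws given $C$. Finally draw $w\sim\mathcal N(0,S(A))$. Define $\mathbb Q'$ in the same way with $w\sim\mathcal N(0,S(A'))$.

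By the chain rule, (10), (13) and (14), the divergence of the actual law from $\mathbb Q$ is
$$\mathsf I(\Omega;\Xi\mid C)+\mathbb E\,\mathrm{KL}\big(\nu_{h,\Sigma_s}\|\mathcal N(0,S(A))\big)\lesssim J+p\lesssim p.$$
The same bound holds for $\mathbb Q'$. By (T3), any variable that is $O(p/\sqrt d)$-sub-Gaussian under either reference law has expected absolute value $\lesssim p^{3/2}/\sqrt d=\eta$ under the actual law.

**Step 5: the three terms.** Under $\mathbb Q$, the noise $G$ is independent of $(C,\Omega,w)$. By (8), $\langle\Gamma,G\rangle/\sqrt d$ is $O(p/\sqrt d)$-sub-Gaussian.

Under $\mathbb Q'$, the pair $(\Omega,w)$ is independent of $Y$ given $C$, because $A'$ is independent of $(C,Y)$. By Step 2 and (8), $\langle\Gamma,\hat V\rangle$ is $O(p/\sqrt d)$-sub-Gaussian.

For the remaining term, let $A_w$ be the average of $RAR^\top$ over the rotations $R$ that fix $w$. Under $\mathbb Q$, the law of $A$ given $(C,\Omega,w)$ is invariant under these rotations. By (T2) on $SO(d-1)$ and (8), $\langle\Gamma,A-A_w\rangle$ is $O(p/\sqrt d)$-sub-Gaussian. Explicitly,
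$$A_w=a\,\hat w\hat w^\top+\frac{k-a}{d-1}\big(I-\hat w\hat w^\top\big),\qquad a=\hat w^\top A\hat w\in[0,1].$$
It follows that
$$\Big|\Big\langle\Gamma,A_w-\frac kdI\Big\rangle\Big|\le|\hat w^\top\Gamma\hat w|+\frac{|\operatorname{tr}\Gamma|}{d-1}.$$
Since $|\operatorname{tr}\Gamma|\le\sqrt d\,\|\Gamma\|_F$, (8) and (9) bound the actual expectation of the right side by $O(p/\sqrt d)$. All three terms are therefore $\lesssim\eta$, which proves (12).

### D.3 Simulating the Other Devices

Let $\mathcal O^s$ consist of $\Pi^s$ and the pins of the devices other than $j$ up to round $s$. Let $m^s$ be the law of $W_{-j}^s$ given $\mathcal O^{s-1}$, and let $m_v^s$ be its law given $(\mathcal O^{s-1},v)$. By (4), $m_v^s$ is also its law given $(Z^{s-1},H_j,v)$. Define
$$\ell^t(v)=\prod_{s\le t}\frac{dm_v^s}{dm^s}(W_{-j}^s),\qquad\Lambda^t=\int\ell^t\,dK_{H_j+\tau I}.$$
By Bayes' rule, the law of $v$ given $(H_j,Z^t)$ has density $\ell^t/\Lambda^t$ with respect to $K_{H_j+\tau I}$. Hence the law of $W_{-j}^{t+1}$ given $(H_j,Z^t)$ has density $\Lambda^{t+1}/\Lambda^t$ with respect to $m^{t+1}$.

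Both $\ell^t(v)$ and $\Lambda^t$ are products of conditional likelihood ratios. Thus $\mathbb E[1/\ell^t(v)]\le1$ and $\mathbb E[1/\Lambda^t]\le1$. By **Lemma 2**,
$$\mathbb E\log\ell^t(v)=\sum_{s\le t}\mathsf I(v;W_{-j}^s\mid\mathcal O^{s-1})\le\mathsf I(v;\mathcal O^t)\lesssim J.$$
The negative part of $\log\ell^t(v)$ has mean at most one. Markov's inequality therefore gives $\mathbb P_{\rm s}(\ell^t(v)>e^p)\lesssim J/p=\eta$.

Let $h^t=\min\{\ell^t,e^p\}+e^{-p}$, and write
$$\Phi^t=\Phi_{h^t}(H_j+\tau I).$$
Then
$$\mathbb E\Big|\frac{\Phi^t}{\Lambda^t}-1\Big|\le\mathbb P_{\rm s}\big(\ell^t(v)>e^p\big)+e^{-p}\,\mathbb E\frac1{\Lambda^t}\lesssim\eta, \tag{16}$$
and the same holds at time $t+1$.

Using the single matrix $\hat H$ of D.2, put $\hat\Phi^{t'}=\Phi_{h^{t'}}(\hat H+\tau I)$ for $t'\in\{t,t+1\}$. Both $h^t$ and $h^{t+1}$ are determined by $(C,\Omega)$, so (12) applies to both.

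The map $x\mapsto\min\{x,e^p\}+e^{-p}$ is concave and nondecreasing. Jensen's inequality gives $\int h^{t+1}(v)\,dm^{t+1}\le h^t(v)$, where the integral is over $W_{-j}^{t+1}$. Hence $\hat\Phi^{t+1}/\hat\Phi^t$ is a sub-probability density with respect to $m^{t+1}$, and it is determined by $Z^t$. Add a nonnegative constant to make its integral one, and call the resulting kernel $q_j^t$.

The expected total variation in the lemma is at most
$$\mathbb E\Big(1-\frac{\hat\Phi^{t+1}/\hat\Phi^t}{\Lambda^{t+1}/\Lambda^t}\Big)_+=\mathbb E\Big(1-\frac{\hat\Phi^{t+1}}{\Phi^{t+1}}\cdot\frac{\Phi^{t+1}}{\Lambda^{t+1}}\cdot\frac{\Lambda^t}{\Phi^t}\cdot\frac{\Phi^t}{\hat\Phi^t}\Big)_+.$$
For positive numbers, $(1-\prod_lx_l)_+\le\sum_l(1-x_l)_+$. Each $(1-x)_+$ is bounded by $|\log x|$, by $|x-1|$ and by $|1/x-1|$. The two outer factors contribute $\lesssim\eta$ by (12), and the two inner factors contribute $\lesssim\eta$ by (16). ∎

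## Appendix E. Proof of Theorem 1

It suffices to prove the bound for each fixed seed and for the larger record $Z^T$. We may assume $J^3\le d$, since otherwise the bound is trivial. Let $\eta_0\lesssim(J^3/d)^{1/5}$ be the bound of **Lemma 3**.

We use two standard facts. The distance between two sequentially generated laws is at most the sum of the expected distances between their one-step kernels. Conversely, each such expected distance is at most twice the distance between the laws.

For each $j$, define a law $\mathbb P^{(j)}$ on $(H_j,Z^T)$ as follows. Draw $H_j\sim\mu$, let device $j$ follow **Algorithm 1**, and draw the other messages from $q_j^t$. By **Lemma 3**,
$$\mathrm{TV}(\mathbb P_{\rm s},\mathbb P^{(j)})\le T\eta_0.$$

Under $\mathbb P^{(j)}$, the law of $H_j$ given $Z^t$ is proportional to $\mu(dH_j)\prod_{s\le t}\pi_j^s(W_j^s\mid H_j,\Pi^{s-1})$. This is also its conditional law under $\mathbb P_{\rm f}$. Let $Q_j$ be the $\mathbb P_{\rm f}$-law of $W_j^{t+1}$ given $Z^t$. Given $Z^t$, the next round thus has law $Q_j\otimes q_j^t$ under $\mathbb P^{(j)}$ and law $\bigotimes_jQ_j$ under $\mathbb P_{\rm f}$. If $R$ denotes its law under $\mathbb P_{\rm s}$, then
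$$\mathbb E\,\mathrm{TV}(R,Q_j\otimes q_j^t)\le2T\eta_0.$$

Let $\mathcal R_j$ be the operation that replaces coordinate $j$ by an independent draw from $Q_j$. It contracts total variation and fixes $Q_j\otimes q_j^t$, so $\mathbb E\,\mathrm{TV}(R,\mathcal R_jR)\le4T\eta_0$. Since $\mathcal R_1\cdots\mathcal R_NR=\bigotimes_jQ_j$,
$$\mathbb E\,\mathrm{TV}\Big(R,\bigotimes_jQ_j\Big)\le4NT\eta_0.$$
Summing over rounds gives
$$\mathrm{TV}\le4NT^2\eta_0\lesssim T^4\big(g^{3T}B^3/d^4\big)^{1/5}.$$
Under (3) we have $g^T\le d^{\gamma/2}$, so the bound is $O(d^{-3\gamma/10}\log^4d)$. ∎

## Appendix F. Proof of Corollary 1

**Lower bound.** Apply **Definition 1** to $n\le N$ devices and give the others the zero loss. This rescales $\lambda$ by the same factor under both laws. Suppose **Lemma 1** separates the two laws by a factor larger than $\kappa$. Then a $\kappa$-approximation distinguishes them with advantage $1/3-o(1)$, and **Theorem 1** gives $T^*(\kappa)>\gamma\log d/(2\log g)$. In each case below, $\tau$ is a sufficiently small constant, chosen last.

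- For any $\kappa<N$, take $n=N$ and $\alpha$ small. This gives $T^*(\kappa)=\Omega(\log d)$.
- For $\kappa=1+\varepsilon\le1.01$, take $n=2$ and $\alpha=(1-\delta)/2$ with $\delta=5\sqrt\varepsilon$. The separation is at least $(1-2\tau/\alpha)/(1-25\varepsilon/24)>\kappa$. Here $\log g=\log\frac{1+\delta}{1-\delta}\le15\sqrt\varepsilon$.
- For $1.01\le\kappa\le0.9N$, take $n=\min\{N,\lceil2\kappa\rceil\}$ and $\alpha=10^{-4}/n$. The separation is at least $0.99n/1.05>0.9n\ge\kappa$. Here $g\le10^4(3\kappa)^2$.

In the last two cases, $\log g$ is at most an absolute constant times $\operatorname{arccosh}\kappa$.

**Upper bound.** This is the classical Chebyshev argument [16]. By (1) and the normalization, $\lambda\le1$, and $H_i\preceq NH$ gives $\lambda\ge1/N$. The PS draws $\xi\sim\sigma$ and computes $H\xi,\dots,H^T\xi$ in
$$T=\Big\lceil\frac{\log(6d)}{\operatorname{arccosh}\sqrt\kappa}\Big\rceil$$
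rounds. With probability tending to one, $\xi$ has overlap at least $1/d$ with a top eigenvector.

Let $\mathcal T_T$ be the Chebyshev polynomial of degree $T$. Accept a level $x\in\{\kappa^{-l/2}:l=0,1,\dots\}\cap[1/N,1]$ if $\|\mathcal T_T(H/x)\xi\|\le2$. This norm is at most $1$ when $x\ge\lambda$, and at least $3$ when $\sqrt\kappa\,x\le\lambda$. The smallest accepted level therefore satisfies $\lambda\le\sqrt\kappa\,x\le\kappa\lambda$, and the PS outputs $\sqrt\kappa\,x$.

Since $\|H\|\le1$, rounding errors in the products accumulate at most additively. The coefficients of $\mathcal T_T(\cdot/x)$ have total size at most $(3N)^T=d^{O(1)}$, so $O(\log d)$ bits per coordinate suffice. Finally, $\operatorname{arccosh}\sqrt\kappa\ge\frac12\operatorname{arccosh}\kappa$. ∎

## Appendix G. Proofs of Theorem 2 and Corollary 2

### G.1 Proof of Theorem 2

Choose $a^*\in\{1,\dots,m\}$ uniformly. Independently for each $a$, draw $(H_i^a)_{i\le N}$ from $\mathbb P_{\rm f}$ if $a=a^*$ and from $\mathbb P_{\rm s}$ otherwise. Let $\lambda^a=\|\frac1N\sum_iH_i^a\|$. By **Lemma 1**, we can fix small $\alpha,\tau,\beta\in(0,1)$ such that, with probability tending to one,
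$$\lambda^a+\beta>\kappa(\lambda^{a^*}+\beta)\quad\text{for all }a\ne a^*. \tag{17}$$

Let $\theta_a=6ae_1$. Let $\chi:[0,\infty)\to[0,1]$ be a fixed smooth function that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$\psi_i^a(\theta)=\tfrac12(\theta-\theta_a)^\top(H_i^a+\beta I)(\theta-\theta_a),\qquad F_i(\theta)=4+\sum_a\chi(\|\theta-\theta_a\|)\big(\psi_i^a(\theta)-4\big).$$
The summands have disjoint supports, and $0\le\psi_i^a\le4$ on the support of the $a$-th summand. Properties 1 and 2 follow.

Let $\theta_a$ be a minimizer nearest to $\theta$, and put $\psi^a=\frac1N\sum_i\psi_i^a$. The ball of radius $\rho\le1$ around $\theta$ stays at distance at least $2$ from the other minimizers, so $F\ge\min\{\psi^a,4\}$ on it. If $u$ is a unit top eigenvector of $\nabla^2\psi^a$, one of the values $\psi^a(\theta\pm\rho u)$ is at least $\frac12\rho^2(\lambda^a+\beta)$. Hence
$$f_\rho(\theta)\ge\tfrac12\rho^2(\lambda^a+\beta)=f_\rho(\theta_a).$$
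On the event (17), a $\kappa$-approximate minimizer of $f_\rho$ therefore identifies $a^*$.

For a fixed $a$, the other $m-1$ instances can be generated from the shared seed. Take $c=\gamma/(2\log g)$. By **Theorem 1**, the law of the output given $a^*=a$ is within $o(1)$ of its law when all $m$ instances are sharp. The latter law does not depend on $a$. The output thus identifies $a^*$ with probability at most $1/m+o(1)$. ∎

### G.2 Proof of Corollary 2

Use the instances of Appendix F, with $N=n=2$ when $\kappa\le1.01$ and $N=n=\lceil2\kappa\rceil$ otherwise. Device $i$ contributes an orthonormal basis of the range of $H_i$ as rows of $X$, so that $X^\top X=\sum_iH_i$. Rounding the entries to $O(\log d)$ bits changes $\|X\|$ by $o(1)$.

The devices simulate one pass in $n$ rounds by forwarding the memory state through the PS. The last device uploads the one-bit outcome of the resulting test, which costs at most one further round. By **Theorem 1**, the number of passes is at least $\gamma\log d/(2n\log g)-1$. For $\kappa=1+\varepsilon\le1.01$, we have $n=2$ and $\log g\le15\sqrt\varepsilon$. ∎
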